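# Globally Parameter-Lipschitz Control With Input Constraints: A Law for Double Poles and an Obstruction for Tame Laws at Real Triple Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which input-constrained stochastic linear systems admit a stabilizing static feedback that is Lipschitz in the model, with one constant for all states. We consider one-step reachable systems of spectral radius at most one, and stability means mean-square boundedness. Near any system whose unit-circle eigenvalues have algebraic multiplicity at most two, we construct such a feedback for every input bound and every given variance bound on the sub-Gaussian noise. Jordan blocks are allowed. Near any system for which $1$ or $-1$ has multiplicity at least three, no such feedback exists under nondegenerate Gaussian noise among tame laws, meaning laws definable from polynomials and exponentials. This class includes model predictive control (MPC) with quadratic or exponential costs. The two results give a complete classification in dimension at most five. Non-real eigenvalues of multiplicity at least three remain open.

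## I. INTRODUCTION

A certainty-equivalence (CE) controller applies the law $\pi(x,\hat\theta)$ designed for an estimate $\hat\theta$ of the true model $\theta$. Unbounded noise can take the state anywhere, so the effect of the estimation error must be controlled on the whole state space. The convenient property is
$$\sup_{x}|\pi(x,\hat\theta)-\pi(x,\theta)|\le D\|\hat\theta-\theta\|. \tag{1}$$

Following a scalar result [2], Siriya et al. [3] based a CE analysis of saturated deadbeat control on (1). Their later framework [4] assumes a law that remains stabilizing throughout a ball of estimates. Lei et al. [1] observed that MPC need not satisfy (1), and therefore switch to saturated deadbeat control far from the origin. Both [1] and [3] require $\|A\|\le1$ and a sufficiently large input bound. Related sensitivity bounds for MPC are given in [8].

More is known when the model is exact. Without noise, bounded inputs stabilize every stabilizable system of spectral radius at most one [9], [10]. In continuous time, saturated linear feedback suffices for real and complex double integrators [11], [12], but not for the triple integrator [13], [14]. With noise, mean-square boundedness is proved for Lyapunov stable systems in [5], [6], and a more general bounded-variance result is stated in [7]. These works do not address (1).

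We ask whether (1) can be achieved beyond $\|A\|\le1$ by any stabilizing law, and where this stops being possible. To our knowledge, the question has not been considered. Our contributions are as follows.

**(1)** We give an explicit law satisfying (1) near every one-step reachable system whose unit-circle eigenvalues are at most double, for any input bound. It tolerates a small fixed estimation error if the true system has at most one nontrivial unit-circle Jordan block. Saturated deadbeat control already fails on the double integrator.

**(2)** We prove that, under Gaussian noise, no tame law satisfying (1) stabilizes all marginally stable systems near a real triple pole. In particular, any fixed bounded tame law fails on a triple integrator in almost every coordinate system. This is a stochastic counterpart of the obstruction in [13], [14] that applies to nonlinear laws.

**(3)** We show that the Lipschitz rate causes the obstruction: the same triple integrators admit a tame stabilizing law that is Hölder in the model, uniformly in the state.

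*Notation:* $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms. We write $N^H$ for the conjugate transpose, $y\cdot y'=\operatorname{Re}y^Hy'$ and $\langle y\rangle=(1+|y|^2)^{1/2}$. The matrix $J\in\mathbb R^{3\times3}$ has ones on its superdiagonal and zeros elsewhere. A superscript $+$ denotes the next state, and one-step expectations are conditional on the current state. Positive constants $c,C$ may change between lines.

## II. PROBLEM SETUP

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t\in\mathbb U=\{u\in\mathbb R^m:\|u\|_\infty\le u_{\max}\},$$
with $x_t\in\mathbb R^n$, $u_{\max}>0$ and $\theta=[A\ B]$.

**Assumption 1 (Disturbance).** The $w_t$ are i.i.d., centered and sub-Gaussian, with $\mathbb E|w_t|^2\le\sigma^2$ for a known $\sigma>0$.

**Assumption 2 (System Matrices).** $A$ has spectral radius at most one and $\operatorname{rank}B=n$. We denote the set of such $\theta$ by $\Theta$.

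**Remark 1.** The rank condition holds for the $\kappa$-step sub-sampled system on which the controller of [1] is built. Any controllable pair can be sub-sampled in this way. If $\kappa$ is a large prime, the multiplicities of the unit-circle eigenvalues do not change.

**Definition 1.** A law $\mathbb R^n\to\mathbb U$ *stabilizes* $\theta$ if the closed loop satisfies $\sup_t\mathbb E|x_t|^2<\infty$ for every $x_0$. A *design* on a set $\mathcal N$ of models is a map $\pi:\mathbb R^n\times\mathcal N\to\mathbb U$. It is *globally Lipschitz* if (1) holds on $\mathcal N$ for some $D$.

**Definition 2.** A set or map is *tame* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$.

Semialgebraic maps are tame. So are saturated deadbeat control, nested saturations, finite ReLU or sigmoid networks, and finite-horizon MPC with quadratic costs or the exponential costs of [1]. We use the following facts [15], [16].

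- **(T1)** A tame subset of $\mathbb R$ is a finite union of points and intervals.
- **(T2)** A tame set is Borel, and it is null unless it has an interior point.
- **(T3)** Tame functions are differentiable almost everywhere. In a tame family of functions of one variable, each function has finitely many continuous monotone pieces, and their number is uniformly bounded.

**Control Objective:** Given a nominal model $\theta^\circ\in\Theta$, find a ball $\mathcal N$ around it and a tame, globally Lipschitz design on $\mathcal N\cap\Theta$ such that $\pi(\cdot,\theta)$ stabilizes $\theta$ for every $\theta\in\mathcal N\cap\Theta$.

## III. CONTROL LAW AND THEORETICAL GUARANTEES

### A. Control Law

Let $\theta^\circ=[A^\circ\ B^\circ]\in\Theta$. Let $\mu_1^\circ,\dots,\mu_l^\circ$ be the unit-circle eigenvalues of $A^\circ$ with nonnegative imaginary part, and suppose that their algebraic multiplicities satisfy $d_j\le2$. Put $\mathbb F_j=\mathbb R$ if $\mu_j^\circ$ is real and $\mathbb F_j=\mathbb C$ otherwise. Choose a real-linear isomorphism
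$$L^\circ=(L_0^\circ,\dots,L_l^\circ):\mathbb R^n\to\mathbb R^{d_0}\oplus\mathbb F_1^{d_1}\oplus\dots\oplus\mathbb F_l^{d_l}$$
that makes $A^\circ$ block diagonal. Block $0$ is Schur stable. Block $j\ge1$ is either $\mu_j^\circ I$ or the *defective* block $\mu_j^\circ\begin{bmatrix}1&1\\0&1\end{bmatrix}$.

For $A$ near $A^\circ$, let $\mathcal P_j(A)$ be the spectral projection for the eigenvalues near those of block $j$, and put $L(A)=(L_j^\circ\mathcal P_j(A))_j$. This map is analytic and semialgebraic in $A$. It makes $A$ block diagonal, with $\mathbb F_j$-linear blocks. Set
$$\beta=\frac{u_{\max}}{1+2\|(B^\circ)^\dagger A^\circ(L^\circ)^{-1}\|},\qquad c_0=2\|L^\circ\|,\qquad\gamma=\max\Big\{8,\frac{44c_0^2\sigma^2}{\beta^2}\Big\}. \tag{2}$$
Let $\Gamma$ act as $\begin{bmatrix}1&\gamma\\0&\gamma^2\end{bmatrix}$ on the defective blocks of $A^\circ$ and as $\gamma^2I$ on all other blocks. Put $S=\Gamma L(A)$ and $\mathsf A=SAS^{-1}$. For $j\ge1$, write
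$$\mathsf A_j=\mu_j(I+N_j),\qquad\mu_j=\operatorname{tr}\mathsf A_j/d_j,$$
so that $N_j$ is traceless. With $N=\operatorname{diag}(0,N_1,\dots,N_l)$, the control law is
$$\pi(x,\theta)=-\beta B^\dagger AS^{-1}M\frac{Sx}{\langle Sx\rangle},\qquad M=\gamma I+\gamma^4N^H. \tag{3}$$
The term $\gamma I$ acts like saturated deadbeat control. The term $\gamma^4N^H$ adds a restoring force along each Jordan chain.

### B. Theoretical Results

**Theorem 1.** Let $\theta^\circ\in\Theta$, and suppose that its unit-circle eigenvalues have algebraic multiplicity at most two. For any $u_{\max},\sigma>0$, the law (3) is a semialgebraic, globally Lipschitz design on a ball $\mathcal N$ around $\theta^\circ$. Under Assumption 1, the following hold for every $\theta\in\mathcal N\cap\Theta$.

**(a)** $\pi(\cdot,\theta)$ stabilizes $\theta$.

**(b)** Suppose $A$ has at most one unit-circle Jordan block of size two, whose eigenvalue is then $\pm1$. Then there is $\bar\theta>0$ such that $\pi(\cdot,\hat\theta)$ stabilizes $\theta$ for every fixed $\hat\theta$ with $\|\hat\theta-\theta\|\le\bar\theta$.

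**Theorem 2.** Let the noise be Gaussian with positive definite covariance. Let $A$ have one Jordan block of size three with eigenvalue $\mu\in\{1,-1\}$, and let all its other Jordan blocks be Schur stable. Let $B$ be arbitrary, and put
$$\theta_T=[TAT^{-1}\ \ TB],\qquad T\in\mathcal T,$$
where $\mathcal T\subset GL_n(\mathbb R)$ is open and semialgebraic. If $\pi$ is a tame, globally Lipschitz design on $\{\theta_T:T\in\mathcal T\}$, then $\pi(\cdot,\theta_T)$ fails to stabilize $\theta_T$ for every $T$ in an open subset of $\mathcal T$ of full measure.

**Corollary 1.** Let the noise be as in Theorem 2. Suppose that the non-real unit-circle eigenvalues of $\theta^\circ\in\Theta$ are at most double, which is automatic if $n\le5$. Then the control objective is achievable if and only if $1$ and $-1$ each have algebraic multiplicity at most two.

**Corollary 2.** Take the noise and the systems $\theta_T$ of Theorem 2. Assign a tame law $\pi(\cdot,\hat\theta):\mathbb R^n\to\mathbb U$ to each estimate $\hat\theta$, in any manner. For almost every $T$, there are estimates arbitrarily close to $\theta_T$ whose laws do not stabilize $\theta_T$.

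**Proposition 1.** In the setting of Theorem 2, let $n=\operatorname{rank}B=3$ and let $\mathcal T$ have compact closure in $GL_3(\mathbb R)$. There is a semialgebraic design such that $\pi(\cdot,\theta_T)$ stabilizes $\theta_T$ for all $T\in\mathcal T$, and (1) holds with $D\|\hat\theta-\theta\|^{1/12}$ on the right.

**Remark 2.** The criterion of Corollary 1 does not depend on the input bound or the noise level. It fails at $\theta^\circ=[I_3\ I_3]$, although $\|I_3\|=1$. This is consistent with [1], [3], which make no claim about nearby systems with $\|A\|>1$. Corollary 2 shows that a global CE analysis based on a ball of admissible estimates cannot cover triple integrators with static tame laws, whatever the MPC horizon.

## IV. PROOF OF MAIN RESULTS

### A. Stability for Double Poles

At $\theta^\circ$, a defective block has
$$N_j=\begin{bmatrix}0&\gamma^{-2}\\0&0\end{bmatrix},\qquad(\Gamma^{-1}M)_j=\begin{bmatrix}0&-1\\1&\gamma^{-1}\end{bmatrix}.$$
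Every other block has $N_j=0$ and $(\Gamma^{-1}M)_j=\gamma^{-1}I$. Thus $\|\Gamma^{-1}M\|\le2$ at $\theta^\circ$. Also $\|\Gamma\|<2\gamma^2$. By continuity, on a small ball $\mathcal N$,
$$|\pi|\le u_{\max},\qquad\|S\|\le c_0\gamma^2,\qquad\|N_j\|_F\le2\gamma^{-2}. \tag{4}$$
The law has the form $K(\theta)x/\langle S(\theta)x\rangle$, where $K,S$ are smooth and $S$ is invertible on the closed ball. Differentiating gives
$$\|\partial_\theta\pi\|\le C,\qquad\|\partial_x\partial_\theta\pi\|\le C/\langle x\rangle. \tag{5}$$
This proves (1).

Now fix $\theta\in\mathcal N\cap\Theta$. In this subsection, $c$ and $C$ may depend on $\theta$, $\gamma$ and the noise law, but not on the state or on $\hat\theta$. Let $\Pi$ be the spectral projection of $\mathsf A$ for its unit-circle eigenvalues, with range $Z=\bigoplus_jZ_j$. The next lemma provides a kinetic energy, however the double eigenvalues of $A^\circ$ have split.

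**Lemma 1.** There is a Hermitian $P\succeq0$ on $Z$ whose kernel is spanned by the eigenvectors of the Jordan blocks of size two. With $p(z)=Pz\cdot z$ and $\phi=\Pi Mz$, it satisfies, for all $z\in Z$ and all $y$,
$$p(\mathsf Az)=p(z),\qquad p(\Pi y)\le|y|^2, \tag{6}$$
$$\tfrac12(|\mathsf Az|^2-|z|^2)-\gamma^{-4}Pz\cdot\phi\le-\tfrac12\gamma^{-3}p(z), \tag{7}$$
$$\mathsf Az\cdot\mathsf A\phi-\tfrac12\gamma^{-4}p(\phi)\ge\tfrac\gamma2|z|^2-Cp(z). \tag{8}$$

*Proof.* The blocks are orthogonal, so we treat one block with $Z_j\neq\{0\}$ and drop its index. Inequality (8) is automatic when $P\succ0$.

*Case 1: $N=0$, or exactly one of two eigenvalues is on the circle.* Take $P=\|\Pi\|^{-2}I$. Since $|\mathsf Az|=|z|$, (6) holds. If $N=0$, then $\phi=\gamma z$, which gives (7). Otherwise the eigenvalues are $\mu(1\pm\delta)$, where $\mu(1+\delta)$ is on the circle and so $\operatorname{Re}\delta>0$. Then $\Pi=\frac12(I+N/\delta)$ has rank one, and
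$$\phi=\big(\gamma+\gamma^4\operatorname{tr}(\Pi N^H)\big)z=\Big(\gamma+\frac{\gamma^4\|N\|_F^2}{2\delta}\Big)z.$$
The real part of this coefficient is at least $\gamma$, which again gives (7).

*Case 2: $N\ne0$ and both eigenvalues are on the circle.* Here $N^2=-\omega^2I$ for some $\omega\ge0$, and $|\mu|^2(1+\omega^2)=1$. Take
$$P=\frac{N^HN+\omega^2I}{\nu},\qquad\nu=\|N\|_F^2+2\omega^2\le2\|N\|_F^2\le8\gamma^{-4}.$$
Then $\operatorname{tr}P=1$. Traceless $2\times2$ matrices satisfy $NN^H+N^HN=\|N\|_F^2I$. Multiplying out, we obtain
$$PN+N^HP=0,\qquad PN^H+NP=N+N^H.$$
The first identity gives $N^HPN=\omega^2P$, and hence (6). The second gives
$$\gamma^{-4}Pz\cdot\phi=\gamma^{-3}p(z)+z\cdot Nz.$$
Since $|\mu|\le1$,
$$\tfrac12(|\mathsf Az|^2-|z|^2)\le z\cdot Nz+\tfrac12|Nz|^2\le z\cdot Nz+4\gamma^{-4}p(z).$$
Thus (7) follows from $\gamma\ge8$.

The matrix $P$ is singular only if $\omega=0$. In that case, in a suitable orthonormal basis, $N=\epsilon e_1e_2^H$ with $\epsilon>0$, and $P=e_2e_2^H$. At $z=e_1$, the left side of (8) equals $\gamma+\frac12\gamma^4\epsilon^2\ge\gamma$. Young's inequality for the cross term gives (8). ∎

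The following moment bound uses a space-time supermartingale in the style of [17] and a last-visit decomposition as in [18]. Its proof is in the Appendix.

**Lemma 2.** Let $(y_t)$ be a Markov chain, let $V\ge0$, and put $X=V(y^+)-\mathbb EV(y^+)$. Suppose that $\mathbb EV(y^+)^8$ is bounded on sublevel sets of $V$. Suppose also that, whenever $V(y)$ is large enough,
$$\mathbb EV(y^+)\le V(y)-c_2,\qquad\mathbb EX^2\le c_1V(y),\qquad\mathbb EX^8\le CV(y)^4,$$
where $c_2>4c_1>0$. Then $\sup_t\mathbb EV(y_t)^6<\infty$ for every $y_0$.

*Proof of Theorem 1.* Apply $\pi(\cdot,\hat\theta)$ and put $\vartheta=\|\hat\theta-\theta\|$. Part (a) is the case $\vartheta=0$. Write
$$y=Sx=z+s,\qquad z=\Pi y,\qquad r=\langle z\rangle,\qquad k=\beta/r.$$
By (5), the mismatch $\varepsilon(y)=\Pi SB\big(\pi(x,\hat\theta)-\pi(x,\theta)\big)$ satisfies
$$|\varepsilon(y)|\le C\vartheta,\qquad|\varepsilon(y')-\varepsilon(y)|\le C\vartheta|y'-y|/\langle y\rangle. \tag{9}$$
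Since $|y/\langle y\rangle-z/\langle z\rangle|\le2\min\{1,|s|/r\}$, the closed loop has the form
$$z^+=\bar z+d+\varepsilon(z)+\Pi Sw,\qquad\bar z=\mathsf A(z-k\phi),\qquad|d|\le C\min\{1,|s|/r\}.$$

*Step 1: Energy decrease.* Define
$$E(z)=\tfrac12\gamma^{-4}p(z)+\beta\langle z\rangle.$$
This is the familiar sum of kinetic and potential energy for saturated double integrators; compare [11]. Concavity gives $\langle\bar z\rangle-\langle z\rangle\le(|\bar z|^2-|z|^2)/(2r)$. Together with Lemma 1, this yields
$$
\begin{aligned}
E(\bar z)-E(z)&\le k\big[\tfrac12(|\mathsf Az|^2-|z|^2)-\gamma^{-4}Pz\cdot\phi\big]-k^2\big[\mathsf Az\cdot\mathsf A\phi-\tfrac12\gamma^{-4}p(\phi)\big]+\frac Cr\\
&\le-\frac{\gamma\beta^2}2-c\,\frac{p(z)}r+\frac Cr.
\end{aligned} \tag{10}
$$
In the second line, the term $Ck^2p(z)$ from (8) is absorbed by (7) for large $r$, and by $C/r$ for bounded $r$.

The remaining terms in $z^+$ contribute as follows.

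- The term $d$ adds at most $C(1+\sqrt{p(z)})|s|/r$. By Young's inequality, this uses up half of the term $-cp(z)/r$ and leaves $C(1+|s|^2)/r$.
- The noise adds at most $\frac12c_0^2\sigma^2+C/r$ in expectation. This follows from (4), (6), concavity and $\langle\bar z+d+\varepsilon(z)\rangle\ge cr$.
- The mismatch adds $\gamma^{-4}P\mathsf Az\cdot\varepsilon(z)+O(\vartheta)$.

*Step 2: Cancelling the mismatch.* We construct a $C\vartheta$-Lipschitz function $h$ with $h(0)=0$ and
$$\gamma^{-4}P\mathsf Az\cdot\varepsilon(z)=h(\mathsf Az)-h(z)+O\big(\vartheta(1+p(z)/r)\big). \tag{11}$$
If $\vartheta=0$ or $P\succ0$, take $h=0$.

In the remaining case of (b), $\ker P=\mathbb Re_1$, where $|e_1|=1$, $\mathsf Ae_1=\mu e_1$ and $\mu=\pm1$. Write $z=qe_1+\zeta$ with $\zeta\perp e_1$, so that $|\zeta|^2$ is comparable to $p(z)$. Put $\chi(z)=q/\langle z\rangle$.

By (3), there is a vector $\varepsilon_\infty$ with $|\varepsilon_\infty|\le C\vartheta$ and $\varepsilon(qe_1)=\operatorname{sgn}(q)\varepsilon_\infty+O(\vartheta/\langle q\rangle)$. Together with (9), this gives
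$$\varepsilon(z)=\chi(z)\varepsilon_\infty+O\big(\vartheta(1+|\zeta|)/r\big).$$
The functional $z\mapsto\gamma^{-4}P\mathsf Az\cdot\varepsilon_\infty$ vanishes on $\ker(\mu\mathsf A-I)=\mathbb Re_1$. It therefore equals $\ell(\mu\mathsf Az-z)$ for a real-linear functional $\ell$ with $\|\ell\|\le C\vartheta$.

Take $h=\ell\chi$, which is even and $C\vartheta$-Lipschitz. With $z'=\mu\mathsf Az$,
$$h(\mathsf Az)-h(z)=\ell(z'-z)\chi(z)+\ell(z')\big(\chi(z')-\chi(z)\big).$$
We have $|z'-z|\le C|\zeta|$ and $|\nabla\chi(z)|\le2(1+|\zeta|)/r^2$. Hence
$$|\chi(z')-\chi(z)|\le C(1+|\zeta|^2)/r^2.$$
Indeed, this follows from the mean value theorem if $|z'-z|\le r/2$, and from $|\chi|\le1$ otherwise. This proves (11).

Since $h(z^+)=h(\mathsf Az)+O(\vartheta(1+|w|))$, Step 1 and (11) give, for small $\vartheta$,
$$\mathbb E(E-h)(z^+)-(E-h)(z)\le-\frac{\gamma\beta^2}2+\frac{c_0^2\sigma^2}2+C\vartheta+C\,\frac{1+|s|^2}r. \tag{12}$$

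*Step 3: Stable modes and moments.* The input is bounded, so some inner-product norm satisfies $\mathbb E|s^+|_*^2\le(1-c)|s|_*^2+C$. Set
$$V(y)=E(z)-h(z)+\eta|s|_*^2,$$
with $\eta>0$ small. For small $\vartheta$ we have $|h|\le\beta r/2$, and thus $|x|\le CV(y)$.

For small $\eta$ and $\vartheta$, (2) and (12) imply
$$\mathbb EV(y^+)\le V(y)-21c_0^2\sigma^2$$
whenever $r$ exceeds some $r_0$. For $r\le r_0$, the mean increment of $E-h$ is bounded, so the same inequality holds once $|s|$ is large. It therefore holds whenever $V(y)$ is large.

Next, expand the two quadratic parts of $V(y^+)$ in $w$. By (4) and (6), their linear terms are bounded by $(c_0\sqrt{2V}+C)|w|$ and $(C\sqrt{\eta V}+C)|w|$, respectively. The other parts of $V$ are Lipschitz. For small $\eta$, it follows that
$$|X|\le2c_0\sqrt V\,|w|+C(1+|w|^2).$$
Lemma 2 applies with $c_1=5c_0^2\sigma^2$ and $c_2=21c_0^2\sigma^2$. ∎

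### B. Instability for Real Triple Poles

We now work under the hypotheses of Theorem 2. After a fixed change of basis, which only reparametrizes $\mathcal T$, we may assume that
$$A^2=\operatorname{diag}(I+J,A_s),\qquad Ae_1=\mu e_1,$$
with $A_s$ Schur stable. In the coordinates $y=T^{-1}x$, the system is $[A\ B]$ and the law is $g_T(y)=\pi(Ty,\theta_T)$. We first show that, far along the eigenvector, this law hardly depends on the other coordinates.

**Lemma 3.** For every $T$ in an open subset of $\mathcal T$ of full measure, there is $C$ such that
$$|g_T(qe_1+y)-g_T(qe_1)|\le C\min\{1,(1+|y|)/|q|\}\qquad(q\in\mathbb R,\ y\in\mathbb R^n). \tag{13}$$

*Proof.* For $q>0$, put $h_q(T)=(g_T(qe_1),g_T(-qe_1))$. Call $T$ *regular* if it has a neighborhood on which the $h_q$ share a Lipschitz constant for all large $q$. The regular set is open and tame. By (T2), it has full measure if it meets every closed cube $Q\subset\mathcal T$.

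The $h_q$ are uniformly bounded. Applying (T3) on segments parallel to the axes gives $\int_Q\|\nabla h_q\|\,dT\le C$, uniformly in $q$. By Markov's inequality, there is $C'$ such that each set
$$Q_q=\{T\in Q:\ h_q\text{ is differentiable at }T,\ \|\nabla h_q(T)\|\le C'\}$$
has at least half the measure of $Q$.

By (T1), the indicator of $Q_q$ converges pointwise as $q\to\infty$. Dominated convergence then shows that $\bigcap_{q\ge R}Q_q$ has positive measure for some $R$. This set is tame, so it contains an open ball. The points of that ball are regular.

Let $T$ be regular, $|q|$ large and $|y|/|q|$ small. Put $T'=T(I+ye_1^\top/q)$, so that $T(qe_1+y)=qT'e_1$. By (1) and regularity,
$$|g_T(qe_1+y)-g_T(qe_1)|\le D\|\theta_T-\theta_{T'}\|+|g_{T'}(qe_1)-g_T(qe_1)|\le C|y|/|q|.$$
For all other $q$ and $y$, (13) follows from the input bound. ∎

Fix such a $T$ and observe the closed loop every second step. Write $y=(q,v,a,z)$, where $z$ is the stable part. Let $w',w''$ be the two noise vectors in these coordinates, and put $\bar w=1+|w'|+|w''|$. The intermediate state is $\mu qe_1+O(|v|+|a|+|z|+\bar w)$. Applying (13) to both inputs gives
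$$
\begin{aligned}
q^+&=q+v+O(\bar w),\qquad v^+=v+a+O(\bar w),\qquad z^+=A_sz+O(\bar w),\\
a^+&=a+f(q)+\xi+O\big(\min\{1,(|v|+|a|+|z|+\bar w)/|q|\}\big).
\end{aligned} \tag{14}
$$
Here $\xi=e_3^\top(Aw'+w'')$ is centered Gaussian with variance $\sigma_a^2>0$, and
$$f(q)=e_3^\top\big(ABg_T(qe_1)+Bg_T(\mu qe_1)\big)$$
is bounded and tame. The next two lemmas show that a strong restoring force $f$ destabilizes (14), while a weak one cannot contain the noise.

**Lemma 4.** If $qf(q)\le-|q|^{3/4}$ for all large $|q|$, then $\sup_t\mathbb E|y_t|^2=\infty$.

*Proof.* Let $G=v^2/2-qa$. The terms $va$ cancel in its increment, and (14) gives
$$
\begin{aligned}
\mathbb EG^+-G&\ge\tfrac12a^2-qf(q)-C(1+|v|+|a|+|z|)\\
&\ge\tfrac14a^2+|q|^{3/4}-C_1(1+|v|+|z|).
\end{aligned} \tag{15}
$$
To compensate for $-C_1|v|$, define
$$\Psi(q,v)=\operatorname{sgn}(qv)\min\{|q|,|v|^{7/5}\}.$$
The difference $\Psi(q+v,v)-\Psi(q,v)$ is nonnegative. It equals $|v|$ if $|q|+|v|\le|v|^{7/5}$. If that inequality fails, then $|v|\le C(1+|q|^{5/7})$.

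Moreover, $\Psi$ is $1$-Lipschitz in each of $q$ and $\operatorname{sgn}(v)|v|^{7/5}$. Thus
$$|\Psi(q^+,v^+)-\Psi(q+v,v)|\le C(|v|+|a|+\bar w)^{2/5}(|a|+\bar w).$$
Using $|v|^{2/5}|a|\le|v|^{9/10}+|a|^{9/5}$, we obtain
$$\mathbb E\Psi^+-\Psi\ge|v|-C\big(1+|q|^{5/7}+|v|^{9/10}+|a|^{9/5}\big). \tag{16}$$

Choose a norm with $\mathbb E|z^+|_*^2\le(1-c)|z|_*^2+C$, and put
$$W=G+(C_1+1)\Psi-|z|_*^2.$$
Since $5/7<3/4$, (15) and (16) imply $\mathbb EW^+\ge W+1$ outside a closed ball. Let $W_0$ be the maximum of $W$ on that ball, and let $U=\max\{W-W_0,0\}$. Then, at every state,
$$\mathbb EU^+\ge U+\mathbf 1\{W>W_0\}. \tag{17}$$
Also $U\le C(1+|y|^2)$. The open set $\{W>W_0\}$ is nonempty, as is seen by taking $v$ large and the other coordinates zero.

Suppose that $\sup_t\mathbb E|y_t|^2<\infty$. The Cesàro averages of the laws of $y_1,y_2,\dots$ are convolutions of a tight family with the Gaussian law of $w''$. A subsequence therefore converges in total variation. Its limit is invariant, has a positive density, and has a finite second moment by Fatou's lemma. Integrating (17) against this limit shows that $\{W>W_0\}$ is null, a contradiction. ∎

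**Lemma 5.** If $f(q)\ge-q^{-1/4}$ for all large $q>0$, then $\sup_t\mathbb E|y_t|^2=\infty$ for some initial state.

*Proof.* Index the chain by $t\ge t_0=2^{j_0}$, with $j_0$ large, and start at
$$(q,v,a,z)=\big(t_0^{5/2},\ t_0^{3/2},\ 1.2\,\sigma_at_0^{1/2},\ 0\big).$$
The constants below do not depend on $j_0$. Let $\mathcal E_j$ be the event that, on the interval $2^j\le t<2^{j+1}$:

- $\bar w_t\le t^{1/4}$ throughout;
- every partial sum of the $\xi_t$ is at least $-\sigma_a2^{j/2}$;
- their total is at least $\frac12\sigma_a2^{j/2}$.

These events are independent. Let $\Phi$ be the standard normal distribution function. Embedding the sums in a Brownian motion and using the reflection principle gives
$$\mathbb P(\mathcal E_j)\ge\Phi(5/2)-\Phi(1/2)-o(1)\ge1/4\qquad(j\ge j_0).$$

Work on $\bigcap_{j_0\le j<j_1}\mathcal E_j$, at times $t\le2^{j_1}$. Put $\bar a_t=a_{t_0}+\sum_{t_0\le i<t}\xi_i$. Since $1.2+0.5>1.2\sqrt2$, induction gives $\bar a_{2^j}\ge1.2\,\sigma_a2^{j/2}$. Hence $\bar a_t\ge0.14\,\sigma_a\sqrt t$.

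We claim that $a_t\ge0.1\,\sigma_a\sqrt t$. Suppose this holds up to time $t$. For $t_0\le i\le t$, (14) gives
$$v_i\ge ci^{3/2},\qquad q_i\ge ci^{5/2},\qquad q_i+v_i/2\le q_{i+1}\le Ci^4,$$
and $|a_i|+|z_i|+\bar w_i\le Ci^{5/4}\le Cv_i$. The error in the equation for $a_{i+1}$ is therefore at most
$$C\min\{1,v_i/q_i\}\le C\ln(q_{i+1}/q_i).$$
These errors sum to at most $C\ln t$. Also $\sum_if(q_i)\ge-Ct^{3/8}$. Consequently,
$$a_{t+1}\ge0.14\,\sigma_a\sqrt{t+1}-Ct^{3/8},$$
which proves the claim when $j_0$ is large.

At $t=2^{j_1}$, we thus have $q_t\ge ct^{5/2}$ with probability at least $4^{-j_1}=t^{-2}$. Hence $\mathbb Eq_t^2\ge ct^3$. ∎

*Proof of Theorem 2.* Take $T$ as in Lemma 3. By (T1), on each half-line the inequality $qf(q)\le-|q|^{3/4}$ either holds for all large $|q|$ or fails for all large $|q|$. If it holds on both half-lines, apply Lemma 4. Otherwise apply Lemma 5, after replacing $y$ by $-y$ if necessary. ∎

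## V. EXAMPLE

We treat analytically the family that [1, Remark 3] uses to show that MPC can violate (1):
$$A_\epsilon=\begin{bmatrix}1&\epsilon\\0&1\end{bmatrix},\qquad B=I.$$
With $\theta^\circ=[I\ I]$ and $L^\circ=I$, the law (3) becomes
$$\pi(x,\epsilon)=-\frac{\beta}{\sqrt{1+\gamma^4|x|^2}}\,A_\epsilon\begin{bmatrix}\gamma&0\\\gamma^4\epsilon&\gamma\end{bmatrix}x.$$
By Theorem 1, for small $|\epsilon|$ it satisfies (1), stabilizes the system, and tolerates a small fixed error in all entries of $A$ and $B$.

The saturated deadbeat law is $u=-\min\{1,u_{\max}/|A_\epsilon x|\}A_\epsilon x$. It also satisfies (1), but under nondegenerate Gaussian noise it stabilizes no system with $\epsilon\ne0$. To see this, let $\epsilon q$ and $a$ be the two components of $x$. Then
$$q^+=q+a+O(1+|w|),\qquad a^+=a+\xi+O(\min\{1,|a|/|q|\}),$$
where $\xi$ is the second component of $w$.

Repeat the proof of Lemma 5 from $(q,a)=(t_0^{3/2},1.2\,\sigma_at_0^{1/2})$. Now $q_{i+1}\ge q_i+a_i/2$, and the errors again sum to $O(\ln t)$. At dyadic times, $q_t\ge ct^{3/2}$ with probability at least $t^{-2}$. Therefore $\mathbb Eq_t^2\ge ct$.

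## VI. CONCLUSION

Global Lipschitz dependence on the model is compatible with mean-square stabilization near one-step reachable systems whose unit-circle poles are at most double, for any input bound. Under Gaussian noise, no tame static design achieves it near a real triple pole. The results do not settle non-real poles of multiplicity at least three, and the obstruction does not cover laws that are not tame or that use memory. Theorem 1(b) concerns a fixed estimate, so online updating would need a further argument.

## APPENDIX

### Proof of Corollary 1

Sufficiency is Theorem 1(a). For necessity, let $\mu=\pm1$ have multiplicity at least three, and let $\mathcal N$ be any ball around $\theta^\circ$. Put $A^\circ$ in real block triangular form, with a leading $3\times3$ upper triangular block whose diagonal entries equal $\mu$.

Perturb the two superdiagonal entries of that block so that they are nonzero. Multiply the remaining diagonal block by a number slightly less than one. The resulting $[A\ B^\circ]$ lies in $\mathcal N$ and satisfies the hypotheses of Theorem 2. For $T$ near $I$, all $\theta_T$ lie in $\mathcal N\cap\Theta$, so Theorem 2 rules out the objective. ∎

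### Proof of Corollary 2

For each $\hat\theta$ with rational entries, regard $\pi(\cdot,\hat\theta)$ as a design that does not depend on the model. It is tame and satisfies (1) with $D=0$. By Theorem 2, it stabilizes $\theta_T$ only for $T$ in a null set. Take the union of these countably many null sets. ∎

### Proof of Lemma 2

Put $\lambda=c_2/8$ and $U_t=V(y_t)+\lambda t$. When $V(y_t)$ is large, $0\le U_{t+1}\le U_t-7\lambda+X$. The binomial expansion gives
$$\mathbb E[U_{t+1}^8\mid y_t]\le U_t^8-(7c_2-28c_1)U_t^7+CU_t^{13/2}.$$
The right side is at most $U_t^8$ when $V(y_t)$ exceeds some $V_0$.

Let $\mathcal A_t=\{V(y_i)>V_0\text{ for }1\le i\le t\}$. It follows that $\mathbb E[U_t^8;\mathcal A_t]\le\mathbb EU_1^8$. Hence
$$\mathbb E[V(y_t)^6;\mathcal A_t]\le Ct^{-2},$$
uniformly over starting points in any given sublevel set. Decompose according to the last time $i\le t$ with $V(y_i)\le V_0$, taking $i=0$ if there is none. The Markov property gives
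$$\mathbb EV(y_t)^6\le V(y_0)^6+V_0^6+C\sum_{j\ge1}j^{-2}.\qquad∎$$

### Proof of Proposition 1

We use Korobov's implicit Lyapunov function [19], with weights for which the input vanishes at infinity but still dominates the noise. Choose a basis in which $A=\mu(I+J)$, and set
$$\Omega=\begin{bmatrix}1&2&1\\2&5&3\\1&3&3\end{bmatrix},\qquad H=\tfrac14\operatorname{diag}(11,7,3),\qquad F=J-\tfrac12e_3e_3^\top\Omega.$$
Direct calculation gives $\Omega\succ0$, $H\Omega+\Omega H\succ0$ and $F^\top\Omega+\Omega F=-\Omega$.

For $y\ne0$, there is therefore a unique $\tau=\tau(y)>0$ such that $\hat y=\tau^{-H}y$ satisfies $\hat y^\top\Omega\hat y=1$. Put $\tau(0)=0$. The function $\tau$ is even, semialgebraic and smooth away from zero, and
$$\nabla\tau(\hat y)\cdot F\hat y=-\big(\hat y^\top(H\Omega+\Omega H)\hat y\big)^{-1}\le-c.$$
Define $\pi(x,\theta_T)=\pi_0(T^{-1}x)$, where $\pi_0(0)=0$ and
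$$\pi_0(y)=-\tfrac\mu2\min\{\epsilon_0\tau^3,\tau^{-1/4}\}\,B^\dagger e_3e_3^\top\Omega\hat y.$$
This is well defined because $T=(TB)B^\dagger$ is a linear function of $\theta_T$. A small $\epsilon_0>0$ enforces the input bound.

The map $\pi_0$ is Lipschitz, and $|\pi_0(y)|\le C|y|^{-1/11}$. A model change of size $\vartheta$ therefore changes the input by at most
$$C\min\{\vartheta|x|,|x|^{-1/11}\}\le C\vartheta^{1/12}.$$

For large $\tau$, the closed loop in $y=T^{-1}x$ satisfies
$$\tau(y^+)=\tau(y)\,\tau(\hat y+\delta),\qquad\delta=\tau^{-1}F\hat y+\mu\tau^{-H}T^{-1}w.$$
Since $\tau(y)\le C(1+|y|^{4/3})$, the expansion
$$\tau(\hat y+\delta)=1+\nabla\tau(\hat y)\cdot\delta+O(|\delta|^2)$$
holds for all $\delta$. Moreover, $|\delta|\le C\tau^{-3/4}(1+|w|)$. Thus
$$\mathbb E\tau^+\le\tau-c+C\tau^{-1/2},\qquad|\tau^+-\mathbb E\tau^+|\le C\tau^{1/4}(1+|w|^2).$$
Lemma 2 applies to $V=\tau$ with an arbitrarily small $c_1$. The conclusion follows from $|y|^2\le C(1+\tau^6)$. ∎
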